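\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fu}{\bar f}
\newcommand{\fl}{\underline f}

\title{The Optimal Convergence Rate of the Maximum Utility Split Method\\ for Utility Preference Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum utility split (MUS) scheme of Chen, Liu and Xu elicits a concave $L$-Lipschitz utility function by repeatedly bisecting the widest range of plausible utility values. They proved that the ambiguity set has radius $O(L\log m/m)$ after $m$ queries. We show that the same scheme attains radius $O(\log L/m^{2})$ for $L\ge2$ and $m\gtrsim\log L\log\log L$, and that no scheme based on pairwise comparisons has a better worst-case order in $m$ or in $L$. More precisely, the worst-case number of MUS queries needed for accuracy $\epsilon\le1/2$ is $\Theta(\sqrt{\log L/\epsilon}+\log L\log(1/\epsilon))$. We also prove optimality for each individual decision maker. If $u^*$ is the true utility function and $J=\int_0^1\sqrt{-(u^*)''}$, then the radius under MUS is at most $(2048J^2+o(1))/m^2$, whereas every sequence of lottery comparisons, even one designed with knowledge of $u^*$, leaves a radius of at least $(J^2/16-o(1))/m^2$. No smoothness is assumed. Finally, we give a variant that retains the rate $m^{-2}$ without a Lipschitz bound, which covers power utilities, and we treat response errors and non-concave utility functions.
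\end{abstract}

\noindent\textbf{Keywords:} Preference elicitation, Maximum utility split scheme, Query complexity, Minimax rate, Instance optimality

\section{Introduction}

Under the theory of von Neumann and Morgenstern~\cite{vNM}, a decision maker (DM) ranks risky prospects by the expected value of a utility function. A modeler who does not know this function can learn about it by asking the DM to choose between pairs of lotteries. The functions that agree with the answers form an ambiguity set, on which a robust decision can be based~\cite{AD}. Since each question costs the DM effort, it is important to know how fast this set can be made to shrink.

Many rules for choosing the questions have been proposed. Toubia et al.~\cite{THS} cut a polyhedron of linear utility functions. Boutilier et al.~\cite{BPPS} consider finitely many utility parameters and, among other strategies, halve the largest gap between their upper and lower bounds. For nonlinear utility functions, Armbruster and Delage~\cite{AD} use the random utility split (RUS) and random relative utility split (RRUS) schemes. Wei et al.~\cite{WLX} derive error bounds for a coordinate-wise polyhedral method that covers non-decreasing Lipschitz utility functions, and Chen and Liu~\cite{CL} study likelihood estimation from erroneous answers.

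The work closest to ours is that of Chen, Liu and Xu~\cite{CLX}, who introduce the maximum utility split (MUS) scheme. It locates the outcome whose utility is most uncertain and asks a question that halves the range of values there. Let $\U_m$ be the ambiguity set after $m$ questions and $u^*$ the true utility function. For normalized, non-decreasing, concave functions with Lipschitz modulus at most $L$, their main result~\cite[Theorem~1]{CLX} gives
\begin{equation}\label{eq:old}
\sup_{u\in\U_{m-1}}\|u-u^*\|_\infty<\frac{40L\log_2m}{m},\qquad m\ge2 .
\end{equation}
We know of no better guarantee for MUS, or for another elicitation scheme on this class.

Approximation theory suggests that $m^{-2}$ is the right order. Lipschitz concave functions on an interval have metric entropy of order $\epsilon^{-1/2}$~\cite{Bro,Dud}. The best polygonal approximation of a smooth convex curve has error of order $m^{-2}$, with a constant governed by the integral of the square root of the curvature~\cite{FT,MV}. Greedy methods attain this order when they receive exact values and tangents, see Rote~\cite{Rote} and Kamenev~\cite{Kam}; Simchowitz et al.~\cite{Sim} give function-dependent bounds for noisy values. A pairwise comparison, however, returns one bit, and recovering each value by bisection costs a logarithmic factor. Logarithmic factors also appear in the result of Schibler et al.~\cite{SXZ}, who approximate a planar convex hull to area error $O(m^{-2})$ with $O(m\log^2m)$ halfplane emptiness queries. None of these results applies to MUS, which may move to a new outcome after every bit.

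In this paper, we determine the convergence rate of MUS. Our contributions are of three kinds.
\begin{itemize}
\item \textbf{Sharp rate.} With no change to the scheme or the assumptions, we replace the right-hand side of~\eqref{eq:old} by $2048L/m^2$, and we then reduce the dependence on $L$ to a logarithm (Theorem~\ref{thm:upper}). This determines the worst-case query complexity of MUS up to absolute constants (Corollary~\ref{cor:sharp}).

\item \textbf{Optimality.} We show that no adaptive scheme has a better worst-case order, whereas RUS and RRUS cannot beat the order $L/m$ (Theorem~\ref{thm:lower}). Moreover, for every $u^*$ whose second derivative does not vanish almost everywhere, MUS is asymptotically within an absolute constant factor of the best questionnaire tailored to $u^*$. For every $u^*$ and every accuracy, it is within a squared logarithm of the best tailored questionnaire of standard gambles, and this factor is attained.

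\item \textbf{Weaker assumptions.} A truncated form of MUS uses no Lipschitz bound. It converges for every continuous concave utility function, and does so at rate $m^{-2}$ for every H\"older continuous one (Theorem~\ref{thm:free}). We also allow response errors and give rates for the non-concave classes of~\cite{CLX}.
\end{itemize}

Section~\ref{sec:main} describes the schemes and states the main results. Section~\ref{sec:band} develops the counting argument behind the upper bounds, and Section~\ref{sec:proofs} proves the main results. Section~\ref{sec:ext} contains the extensions, and Section~\ref{sec:end} lists what remains open.

\section{Adaptive questionnaires and their convergence}\label{sec:main}

We first recall the model of~\cite{CLX} and the three utility split schemes. We then state the upper bounds in Theorem~\ref{thm:upper} and the lower bounds in Theorem~\ref{thm:lower}.

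\subsection{Utility functions and ambiguity sets}

Fix $L>1$ and put $\ell:=\ln(1+L)$. Let $\U_{cv}$ be the set of non-decreasing, concave, $L$-Lipschitz functions $u$ on $[0,1]$ with $u(0)=0$ and $u(1)=1$. A \emph{query} is a pair $(W_k,Y_k)$ of lotteries with outcomes in $[0,1]$. A \emph{scheme} selects each query from the earlier answers and possibly a random seed independent of $u^*$. The following assumption is in force until Section~\ref{sec:ext}.

\begin{assumption}\label{ass}
The DM has a fixed utility function $u^*\in\U_{cv}$. The answer to the $k$-th query is $Z_k=1$ if $\E[u^*(Y_k)]>\E[u^*(W_k)]$, and $Z_k=-1$ otherwise.
\end{assumption}

After $m\ge0$ queries, the ambiguity set is
\[
\U_m:=\{u\in\U_{cv}:\ Z_k(\E[u(Y_k)]-\E[u(W_k)])\ge0,\ k=1,\dots,m\}.
\]
It contains $u^*$, and it is compact in the supremum norm by the Arzel\`a--Ascoli theorem. Its upper bound, lower bound and range functions are
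\[
\fu_m(y):=\sup_{u\in\U_m}u(y),\qquad \fl_m(y):=\inf_{u\in\U_m}u(y),\qquad f_m:=\fu_m-\fl_m .
\]
Its diameter and its radius about $u^*$ are
\[
D_m:=\sup_{y\in[0,1]}f_m(y),\qquad R_m:=\sup_{u\in\U_m}\|u-u^*\|_\infty .
\]
Both are non-increasing in $m$, and $R_m\le D_m\le1$. The number of queries needed for accuracy $\epsilon$ is
\[
M(\epsilon):=\#\{m\ge0:R_m\ge\epsilon\}\ \le\ \widehat M(\epsilon):=\#\{m\ge0:D_m\ge\epsilon\}.
\]

Two quantities measure the difficulty of a particular $u^*$. The right derivative of $u^*$ is monotone, so $\kappa:=-(u^*)''\ge0$ exists almost everywhere (a.e.) and is integrable. The first quantity is
\[
J:=\int_0^1\sqrt{\kappa(y)}\,dy .
\]
The second, $N(\epsilon)$, is the least number of pieces of a piecewise linear interpolant $v$ of $u^*$ with $\|u^*-v\|_\infty\le\epsilon$. Interpolation nodes always include $0$ and $1$, so an interpolant of $u\in\U_{cv}$ belongs to $\U_{cv}$ and lies below $u$.

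\subsection{RUS, RRUS and MUS}

A \emph{standard gamble} $(r,p)$ compares the sure outcome $Y=r$ with the lottery $W$ that pays $1$ with probability $p$ and $0$ otherwise. Its answer $Z$ adds the constraint $Z(u(r)-p)\ge0$.

RUS uses standard gambles with $r$ uniform on $[0,1]$. RRUS draws two outcomes independently and uniformly from $[0,1]$, and compares a lottery on them with their midpoint. The probabilities used by these two schemes will not matter here. MUS uses the standard gambles
\begin{equation}\label{eq:mus}
r_{m+1}\in\operatorname*{arg\,max}_{y\in[0,1]}f_m(y),\qquad
p_{m+1}=\tfrac12\big(\fu_m(r_{m+1})+\fl_m(r_{m+1})\big),
\end{equation}
with ties broken by any fixed rule.

\subsection{Rate of convergence}

Parts~(i) and~(ii) of the first theorem are uniform over $\U_{cv}$. Parts~(iii) and~(iv) show how MUS adapts to $u^*$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let the queries be generated by MUS. For every $u^*\in\U_{cv}$, $\epsilon\in(0,1]$ and $m\ge1$, we have:
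\begin{itemize}
\item[(i)] $M(\epsilon)\le32\sqrt{2L/\epsilon}$ and $R_{m-1}\le2048L/m^2$;
\item[(ii)] $M(\epsilon)\le64\sqrt{\ell/\epsilon}+32\,\ell\ln(2/\epsilon)$ and
$R_{m-1}\le\max\{2^{14}\ell/m^2,\ 2e^{-m/(64\ell)}\}$;
\item[(iii)] $\limsup_{m\to\infty}m^2R_m\le2048\,J^2$;
\item[(iv)] $M(\epsilon)\le48\,N(\epsilon)\ln^2(eL/\epsilon)$.
\end{itemize}
The same bounds hold with $\widehat M$ and $D$ in place of $M$ and $R$.
\end{theorem}

The Kantorovich distance $\int_0^1|u-v|$ is at most $\|u-v\|_\infty$. Hence the bounds also hold in that metric, and they apply to any nominal utility function selected from $\U_m$.

\begin{example}
The bound in Part~(i) is smaller than~\eqref{eq:old} for all $m\ge14$, and~\eqref{eq:old} exceeds $1$ for smaller $m$. Take $L=10$, as in the tests of~\cite{CLX}. For $\epsilon=10^{-2}$, the explicit count in~\cite[Theorem~1(iv)]{CLX} gives $M(\epsilon)\le68{,}008$, while Part~(ii) gives $1{,}397$. For $\epsilon=10^{-4}$, the two bounds are $12{,}400{,}015$ and $10{,}670$.
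\end{example}

The second theorem shows that these bounds have the right order. In its Parts~(ii) and~(iii), the queries may be chosen with full knowledge of $u^*$.

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{itemize}
\item[(i)] Let $L\ge2$ and $m\ge1$. For every scheme there is a $u^*\in\U_{cv}$ such that, with probability at least $1/2$,
\[
R_{m-1}\ge\frac{\ell}{2m(4m+\ell)} .
\]
\item[(ii)] For every $u^*\in\U_{cv}$ and every sequence of queries, $\liminf_{m\to\infty}m^2R_m\ge J^2/16$.
\item[(iii)] For every $u^*\in\U_{cv}$ and every sequence of standard gambles, $M(\epsilon)\ge N(\epsilon)-1$.
\item[(iv)] For the risk-neutral DM, $u^*(y)=y$, MUS satisfies
\[
M(\epsilon)=\#\Big\{(i,j)\in\mathbb Z_{\ge0}^2:\ \frac{2^i}{L-1}+2^j\le\frac1\epsilon\Big\}.
\]
\item[(v)] Let $L\ge2$, $m\ge L/16$ and $u^*(y)=\min\{Ly,1\}$. Under RUS and under RRUS, $R_m\ge L/(32m)$ with probability at least $1/2$.
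\end{itemize}
\end{theorem}

Thus, under MUS, $R_m$ has exact order $m^{-2}$ when $J>0$, and $R_m=o(m^{-2})$ when $J=0$. In Part~(iv) we have $N(\epsilon)=1$ and $M(\epsilon)\sim\log_2^2(1/\epsilon)$ as $\epsilon\to0$, so the squared logarithm in Theorem~\ref{thm:upper}(iv) is needed. For the worst case, the two theorems combine as follows.

\begin{corollary}\label{cor:sharp}
Let $L\ge2$.
\begin{itemize}
\item[(i)] If $m\ge128\,\ell\ln(4\ell)$, then $\sup_{u^*}R_{m-1}$ is at most $2^{14}\ell/m^2$ for MUS, and at least $\ell/(10m^2)$ for every deterministic scheme.
\item[(ii)] For $0<\epsilon\le1/2$, MUS satisfies
$\sup_{u^*}M(\epsilon)=\Theta\big(\sqrt{\ell/\epsilon}+\ell\ln(1/\epsilon)\big)$, with absolute constants.
\end{itemize}
\end{corollary}

\section{Counting queries with slope bands}\label{sec:band}

\subsection{Guide to the argument}

The proof of~\eqref{eq:old} uses the Lipschitz bound to spread the effect of a query over a distance of order $D_m/L$. We use instead the \emph{differences} between the slopes of the functions in $\U_m$, which shrink as elicitation proceeds.

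\begin{definition}[Slope band]
Let $\tau\in[0,1)$ and let $\V$ be a set of absolutely continuous functions on $[\tau,1]$. A \emph{slope band} for $\V$ over $[\tau,1]$ is a pair of bounded measurable functions $\underline s\le\bar s$ such that each $u\in\V$ satisfies $\underline s\le u'\le\bar s$ a.e.\ on $[\tau,1]$. Its \emph{width} is $w:=\bar s-\underline s$ and its \emph{area} is $\int_\tau^1w$. We take $\tau=0$ unless stated otherwise.
\end{definition}

The argument has three steps.
\begin{itemize}
\item Fix a band of width $w$ for $\U_n$. Each later MUS query lowers $\int f_kw$ by at least $D_k^2/4$ (Lemma~\ref{lem:potential}).
\item A bound on the area in terms of the diameter therefore bounds the number of queries (Lemma~\ref{lem:count}).
\item By concavity, a subset of $\U_{cv}$ of diameter $t$ has a band of area $O(\sqrt t)$ (Lemma~\ref{lem:concave} and Proposition~\ref{prop:area}).
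\end{itemize}
Counting the steps of a greedy method by a gain in volume is a familiar idea in polyhedral approximation~\cite{Kam}. The weight $w$ lets us treat both answers in the same way, although $\fu_m$ need not be concave.

\subsection{Progress made by the queries}

This subsection does not use concavity. Let $\U_0\supseteq\U_1\supseteq\cdots$ be any non-empty sets of absolutely continuous functions $u:[0,1]\to[0,1]$ with $u(0)=0$ and $u(1)=1$. Define $\fu_k,\fl_k,f_k,D_k$ and $\widehat M$ as above. Given points $r_1,r_2,\ldots\in[0,1]$, put
\[
\delta_k:=\max\big\{(\fl_{k+1}-\fl_k)(r_{k+1}),\ (\fu_k-\fu_{k+1})(r_{k+1})\big\}.
\]
A standard gamble at $r_{k+1}$ with the midpoint probability gives $\delta_k\ge f_k(r_{k+1})/2$ for either answer. In particular, $\delta_k\ge D_k/2$ under MUS.

\begin{lemma}\label{lem:potential}
Let $n<m$. Suppose that $\U_n$ has a slope band of area $A$ over $[\tau,1]$ and that $r_{n+1},\dots,r_m\in[\tau,1]$. Then $\sum_{k=n}^{m-1}\delta_k^2\le2D_nA$. If $\tau=0$, then $\sum_{k=n}^{m-1}\delta_k^2\le D_nA$.
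\end{lemma}

\begin{proof}
For $k\ge n$, $u\in\U_k$ and $\tau\le x<y\le1$,
\[
u(x)+\int_x^y\underline s\ \le\ u(y)\ \le\ u(x)+\int_x^y\bar s .
\]
Taking the supremum or the infimum over $u\in\U_k$ gives the same inequalities for $\fu_k$ and $\fl_k$. These two functions are therefore Lipschitz on $[\tau,1]$, with derivatives in $[\underline s,\bar s]$ a.e.

Fix $n\le k<m$. Let $g$ be one of $\fl_{k+1}-\fl_k$ and $\fu_k-\fu_{k+1}$, chosen so that $g(r_{k+1})=\delta_k$. Both differences are non-negative and their sum is $f_k-f_{k+1}$. Hence
\[
0\le g\le f_k-f_{k+1},\qquad |g'|\le w\ \text{ a.e.\ on }[\tau,1],\qquad g(0)=g(1)=0 .
\]
It follows that
\[
\tfrac12\delta_k^2=-\int_{r_{k+1}}^1gg'\le\int_{r_{k+1}}^1(f_k-f_{k+1})\,w .
\]
If $\tau=0$, then also $\frac12\delta_k^2=\int_0^{r_{k+1}}gg'\le\int_0^{r_{k+1}}(f_k-f_{k+1})w$. Thus $\int_\tau^1(f_k-f_{k+1})w$ is at least $\delta_k^2/2$ in general, and at least $\delta_k^2$ when $\tau=0$. The sum of these integrals over $k$ telescopes, and is at most $\int_\tau^1f_nw\le D_nA$.
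\end{proof}

\begin{lemma}\label{lem:count}
Let $\epsilon\in(0,1]$ and $\lambda>0$, and suppose that $\delta_k\ge\lambda D_k$ whenever $D_k\ge\epsilon$. Let $A(\cdot)\ge0$ be a continuous function such that, for each $t\in[\epsilon,1]$, every $\U_n$ with $D_n\le t$ has a slope band of area at most $A(t)$. Then
\begin{equation}\label{eq:count}
\widehat M(\epsilon)\le\frac1{\lambda^2}\Big(A(1)+2\int_\epsilon^1\frac{A(t)}{t^2}\,dt\Big).
\end{equation}
In particular, if $A(t)=c_1\sqrt t+c_2t$ with $c_1,c_2\ge0$, then
\begin{equation}\label{eq:count2}
\widehat M(\epsilon)\le\lambda^{-2}\big(4c_1\epsilon^{-1/2}+2c_2\ln(2/\epsilon)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $t\in[\epsilon,1]$, let $S(t)$ be the sum of $D_k^2$ over all $k$ with $\epsilon\le D_k\le t$. If there is such an index, apply Lemma~\ref{lem:potential} starting from the first one. In either case, $S(t)\le\lambda^{-2}tA(t)$. Every $D\in[\epsilon,1]$ satisfies $1=D^2\big(1+\int_D^12t^{-3}dt\big)$. Summing this identity over the $D_k\ge\epsilon$ gives
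\[
\widehat M(\epsilon)=S(1)+\int_\epsilon^12t^{-3}S(t)\,dt,
\]
which proves~\eqref{eq:count}. For the special form of $A$, the bracket in~\eqref{eq:count} equals $c_1(4\epsilon^{-1/2}-3)+c_2(1+2\ln(1/\epsilon))$, and $1\le2\ln2$.
\end{proof}

\subsection{Slope bands of concave functions}

For a concave function $v$ on an open interval, let $\mu_v$ be the non-negative measure $-v''$, so that $\mu_v((x,y])=v'_+(x)-v'_+(y)$. We write $x_+:=\max\{x,0\}$ for real $x$.

\begin{lemma}\label{lem:concave}
Let $I\supseteq[\tau,1]$ be an open interval and $\V$ a non-empty set of concave functions on $I$. Suppose that $v$ is concave on $I$ and that $v-t_1\le u\le v+t_2$ for all $u\in\V$, where $t_1,t_2\ge0$. Put $t:=t_1+t_2$.
\begin{itemize}
\item[(i)] If $h>0$, $y\pm h\in I$ and $u\in\V$ is differentiable at $y$, then
\begin{equation}\label{eq:slopes}
\frac{v(y+h)-v(y)-t}{h}\le u'(y)\le\frac{v(y)-v(y-h)+t}{h}.
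\end{equation}
\item[(ii)] If $h:[\tau,1]\to(0,\infty)$ is continuous and $y\pm h(y)\in I$ for all $y$, then $\V$ has a slope band over $[\tau,1]$ of area
\begin{equation}\label{eq:area}
2t\int_\tau^1\frac{dy}{h(y)}+\int\Gamma_h\,d\mu_v,\qquad\text{where}\quad
\Gamma_h(z):=\int_\tau^1\Big(1-\frac{|y-z|}{h(y)}\Big)_+dy .
\end{equation}
Moreover, with the convention $\sup\emptyset=0$,
\begin{equation}\label{eq:Gamma}
\Gamma_h(z)\le\sup\{h(y):\ y\in[\tau,1],\ |y-z|<h(y)\}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
\underline{Part (i).} By concavity, $u'(y)$ lies between $(u(y+h)-u(y))/h$ and $(u(y)-u(y-h))/h$. Each increment of $u$ differs from the corresponding increment of $v$ by at most $t$.

\underline{Part (ii).} Take the two sides of~\eqref{eq:slopes}, with $h=h(y)$, as $\underline s$ and $\bar s$. Since
\[
2v(y)-v(y-h)-v(y+h)=\int_0^h\mu_v((y-x,y+x])\,dx=\int(h-|y-z|)_+\,\mu_v(dz),
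\]
Tonelli's theorem gives~\eqref{eq:area}. If the supremum in~\eqref{eq:Gamma} is $0$, then $\Gamma_h(z)=0$. If it is $\bar h>0$, the integrand of $\Gamma_h(z)$ is at most $(1-|y-z|/\bar h)_+$, whose integral over $\mathbb R$ is $\bar h$.
\end{proof}

We extend each $v\in\U_{cv}$ to $\mathbb R$ by $v(y):=Ly$ for $y<0$ and $v(y):=1$ for $y>1$. The extension is concave. Conversely, a concave function on $\mathbb R$ with these values outside $[0,1]$ restricts to a member of $\U_{cv}$. The measure $\mu_v$ is supported on $[0,1]$, and
\begin{equation}\label{eq:moments}
\mu_v([0,1])=L,\qquad \int z\,\mu_v(dz)=\int_0^1v'_+(y)\,dy=1 .
\end{equation}

\begin{proposition}\label{prop:area}
Let $\V\subseteq\U_{cv}$ be non-empty, with diameter at most $t>0$ in the supremum norm. Then $\V$ has a slope band of area at most $\min\{2\sqrt{2Lt},\ 4\sqrt{\ell t}+4\ell t\}$.
\end{proposition}

\begin{proof}
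The pointwise infimum $v$ of $\V$ belongs to $\U_{cv}$, and $v\le u\le v+t$ on $\mathbb R$ for all $u\in\V$. We apply Lemma~\ref{lem:concave}(ii) with two choices of $h$.

\underline{Step 1.} For constant $h$, \eqref{eq:area}--\eqref{eq:moments} bound the area by $2t/h+Lh$. At $h=\sqrt{2t/L}$ this equals $2\sqrt{2Lt}$.

\underline{Step 2.} Let $h(y):=\eta(y+1/L)$ with $0<\eta<1$. Then $\int_0^1dy/h(y)=\ell/\eta$. For $z\in[0,1]$, the substitution $y+1/L=x(z+1/L)$ gives
\[
\Gamma_h(z)\le\Big(z+\frac1L\Big)\int_{1/(1+\eta)}^{1/(1-\eta)}\Big(1-\frac{|1-1/x|}{\eta}\Big)dx
=\Big(z+\frac1L\Big)\frac{-\ln(1-\eta^2)}{\eta}.
\]
Here the integrals over $x\le1$ and $x\ge1$ are $1-\eta^{-1}\ln(1+\eta)$ and $-1-\eta^{-1}\ln(1-\eta)$. By~\eqref{eq:moments}, $\int(z+1/L)\,\mu_v(dz)=2$, so the area is at most $2(\ell t-\ln(1-\eta^2))/\eta$. Choose $\eta^2=\ell t/(1+\ell t)$. Then $-\ln(1-\eta^2)=\ln(1+\ell t)\le\ell t$, and the area is at most
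\[
4\ell t/\eta=4\sqrt{\ell t(1+\ell t)}\le4\sqrt{\ell t}+4\ell t.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

It suffices to prove the bounds for $\widehat M$ and $D$. We apply Lemma~\ref{lem:count} with $\lambda=1/2$ throughout. Since $(D_k)$ is non-increasing,
\begin{equation}\label{eq:invert}
m\le\widehat M(D_{m-1})\qquad\text{whenever }D_{m-1}>0 .
\end{equation}

\underline{Part (i).} By Proposition~\ref{prop:area}, \eqref{eq:count2} holds with $c_1=2\sqrt{2L}$ and $c_2=0$. This gives $\widehat M(\epsilon)\le32\sqrt{2L/\epsilon}$, and~\eqref{eq:invert} gives $D_{m-1}\le2048L/m^2$.

\medskip
\underline{Part (ii).} Take $c_1=4\sqrt\ell$ and $c_2=4\ell$ instead. This gives the bound on $\widehat M(\epsilon)$. If $D_{m-1}>0$, then by~\eqref{eq:invert} one of $64\sqrt{\ell/D_{m-1}}$ and $32\ell\ln(2/D_{m-1})$ is at least $m/2$. The two cases give the two terms of the maximum.

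\medskip
\underline{Part (iii).} Write $\mu^*:=\mu_{u^*}$. For a Borel function $\phi$ on $[0,1]$ lying between two positive constants, put
\[
\Phi(\phi):=2\int_0^1\frac{dy}{\phi(y)}+\int\phi\,d\mu^* .
\]

\underline{Step 1.} We show that $\limsup_m m\sqrt{D_m}\le16\Phi(\phi)$ for every polynomial $\phi$ that is positive on $[0,1]$. Norms in this step are taken over $[0,1]$. Let $t\in(0,1]$ and $D_n\le t$. Apply Lemma~\ref{lem:concave}(ii) to $\U_n$ with $v=\fl_n$ and $h=\sqrt t\,\phi$. By~\eqref{eq:Gamma},
\[
\Gamma_h(z)\le\sqrt t\,\phi(z)+t\|\phi\|_\infty\|\phi'\|_\infty,\qquad z\in[0,1].
\]
The function $u^*-v$ vanishes outside $[0,1]$ and is bounded by $t$. Two integrations by parts give
\[
\int\phi\,d\mu_v-\int\phi\,d\mu^*=\int_0^1\phi''(u^*-v)\,dy\le t\|\phi''\|_\infty .
\]
Hence the area in~\eqref{eq:area} is at most $\Phi(\phi)\sqrt t+Ct$, where $C:=L\|\phi\|_\infty\|\phi'\|_\infty+\|\phi''\|_\infty$. By~\eqref{eq:count2} and~\eqref{eq:invert},
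\[
(m+1)\sqrt{D_m}\le16\Phi(\phi)+8C\sqrt{D_m}\,\ln(2/D_m)
\]
whenever $D_m>0$. Since $D_m\to0$ by Part~(i), the claim follows.

\underline{Step 2.} We show that the infimum of $\Phi$ over these polynomials is at most $2\sqrt2J$. This is the usual variational description of a Hellinger integral, and we include the argument. The absolutely continuous part of $\mu^*$ has density $\kappa$. The singular part is carried by a Borel set $X$ of Lebesgue measure zero. For $\theta>0$, let $\phi_\theta:=\theta$ on $X$ and $\phi_\theta:=\theta+\sqrt{2/(\kappa+\theta)}$ elsewhere. Then $2/\phi_\theta\le\sqrt{2\kappa}+\sqrt{2\theta}$ a.e., and $\int\phi_\theta\,d\mu^*\le\theta L+\sqrt2J$. Therefore
\[
\Phi(\phi_\theta)\le2\sqrt2J+\sqrt{2\theta}+\theta L .
\]
Approximate $\phi_\theta$ in $L^1(dy+\mu^*)$ by continuous functions with values in $[\theta,\theta+\sqrt{2/\theta}]$, and approximate these uniformly by polynomials. The values of $\Phi$ converge under both approximations. Letting $\theta\to0$ proves the claim.

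The two steps give $\limsup_m m^2D_m\le(32\sqrt2J)^2=2048J^2$.

\medskip
\underline{Part (iv).} Let $v$ be an interpolant of $u^*$ with $N:=N(\epsilon)$ pieces and $0\le u^*-v\le\epsilon$. Let $t\in[\epsilon,1]$ and $D_n\le t$. Then $v-t\le u\le v+2t$ for every $u\in\U_n$. If $y$ is not a node, let $h(y)$ be its distance to the nearest node. Since $v$ is affine on $[y-h(y),y+h(y)]$, Lemma~\ref{lem:concave}(i) confines $u'(y)$ to an interval of length $6t/h(y)$ that does not depend on $u$. Intersecting it with $[0,L]$ gives a slope band of width at most $6\min\{L,t/h(y)\}$. Its area is at most
\[
A(t):=12N\int_0^1\min\{L,t/x\}\,dx=12Nt\ln(eL/t).
\]
Now~\eqref{eq:count} and $\ln(eL)\ge1$ give
\[
\widehat M(\epsilon)\le48N\big[\ln(eL)+\ln^2(eL/\epsilon)-\ln^2(eL)\big]\le48N\ln^2(eL/\epsilon).
\]
This proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}

Part~(i) adapts the classical packing of convex functions~\cite{Bro,Dud} to a geometric grid. Part~(ii) uses the null-space argument of information-based complexity~\cite{TWW}, with perturbations that require no smoothness of $u^*$. Parts~(iii) and~(v) rest on the observation in~\cite[Lemma~1]{CLX} that the answers constrain only the values at the queried outcomes.

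\medskip
\underline{Part (i).} Since $\ell>1$, the function $u_0(y):=\ln(1+Ly)/\ell$ belongs to $\U_{cv}$. Put $s:=\ell/(2m)$ and $y_j:=(e^{js}-1)/L$ for $j=0,\dots,2m$, so that $u_0(y_j)=j/(2m)$. For $S\subseteq\{1,\dots,m\}$, let $u_S$ interpolate $u_0$ at all the points $y_{2i}$ and at the points $y_{2i-1}$ with $i\in S$. We have $(y_{2i-1}-y_{2i-2})/(y_{2i}-y_{2i-2})=1/(1+e^s)$. So, if $i\in S\setminus S'$,
\[
u_S(y_{2i-1})-u_{S'}(y_{2i-1})=\frac1{2m}\cdot\frac{e^s-1}{e^s+1}\ge\frac1{2m}\cdot\frac{s}{s+2}=\frac{\ell}{2m(4m+\ell)}=:d .
\]
The $2^m$ functions $u_S\in\U_{cv}$ are therefore at mutual distance at least $d$.

Fix the random seed. There are only $2^{m-1}$ strings of $m-1$ answers, so at least half of the $u_S$ produce the same string as some other $u_{S'}$. Two such functions receive the same queries and lie in the same set $\U_{m-1}$. Thus $R_{m-1}\ge d$ when either of them is $u^*$. Averaging over the seed yields an $S$ for which this has probability at least $1/2$.

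\medskip
\underline{Part (ii).} Assume $J>0$. Fix $0<\theta<\min\{1,J/7\}$ and put $t:=(J-7\theta)/(4m)$.

\underline{Step 1. Selection of cells.} Choose a non-negative step function $\sigma_0$, with $n_0$ steps, such that $\int_0^1|\kappa-\sigma_0|\le\theta^3$. Let $\sigma:=\sigma_0$ where $\sigma_0\ge\theta^2$, and $\sigma:=0$ elsewhere. By $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ and the Cauchy--Schwarz inequality,
\[
\int_0^1\sqrt\sigma\ge J-2\theta,\qquad\text{and also}\qquad\int_0^1(\sigma-\kappa)_+\le\theta^3 .
\]
In each step on which $\sigma=c>0$, place as many non-overlapping cells of length $4h$ as fit, where $h:=t/\sqrt c$. This gives at least $(J-2\theta)/(4t)-n_0$ cells. Discard a cell if the integral of $(c-\kappa)_+$ over it exceeds $\theta ch$. Since $\theta ch\ge\theta^2t$, at most $\theta/t$ cells are discarded. At least $(J-6\theta)/(4t)-n_0$ remain, and this is at least $m+1$ for all large $m$.

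\underline{Step 2. A perturbation on each cell.} On a remaining cell $[x,x+4h]$, define
\[
\psi(s):=\min_{0\le j\le3}\kappa(x+jh+s)\quad(0\le s<h),\qquad \Psi:=\int_0^h\psi .
\]
From $\psi(s)\ge c-\sum_{j=0}^3(c-\kappa(x+jh+s))_+$ we obtain $\Psi\ge(1-\theta)ch$. Let $g$ satisfy $g(x)=g'(x)=0$ and $g''(x+jh+s)=\pm\psi(s)$, with signs $+,-,-,+$ for $j=0,1,2,3$. Then $|g''|\le\kappa$ a.e., and $g'(x+s)+g'(x+h+s)=\Psi$ for $0\le s\le h$. Hence
\[
g(x+2h)=h\Psi\ge(1-\theta)t^2,\qquad g'(x+2h)=0 .
\]
Moreover, $g'(y+2h)=-g'(y)$ on $[x,x+2h]$, so $g$ and $g'$ vanish at $x+4h$. Extended by zero, $g$ has an absolutely continuous derivative on $\mathbb R$.

\underline{Step 3. A combination that no query detects.} Take such functions $g_1,\dots,g_{m+1}$ on distinct cells and put $G:=\sum_i\xi_ig_i$. The $m$ homogeneous linear equations $\E[G(Y_k)]=\E[G(W_k)]$, $k=1,\dots,m$, have a solution with $\max_i|\xi_i|=1$. Since $|G''|\le\kappa$ and $\mu_{u^*}\ge\kappa\,dy$, the function $u^*+G$ is concave on $\mathbb R$. It agrees with $u^*$ outside $[0,1]$, so it belongs to $\U_{cv}$. By the choice of $\xi$, it belongs to $\U_m$. Consequently
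\[
m^2R_m\ge m^2\|G\|_\infty\ge(1-\theta)(J-7\theta)^2/16
\]
for all large $m$. Let $\theta\to0$.

\medskip
\underline{Part (iii).} Suppose that $m:=M(\epsilon)$ is finite. The interpolant of $u^*$ at $0,1,r_1,\dots,r_m$ has at most $m+1$ pieces and belongs to $\U_m$. Its error is at most $R_m<\epsilon$, so $N(\epsilon)\le m+1$.

\medskip
\underline{Part (iv).} Every member of $\U_{cv}$ lies above $u^*(y)=y$. Hence $\fl_m=u^*$ and $R_m=D_m$. For $(a,b)\in Q:=(0,L-1]\times(0,1]$, define the tent function
\[
T_{a,b}(y):=\min\{ay,\ b(1-y)\}.
\]
Then $u^*+T_{a,b}\in\U_{cv}$, and the height of the tent is $H(a,b):=(1/a+1/b)^{-1}$. Let $Q_m$ be the set of $(a,b)\in Q$ with $u^*+T_{a,b}\in\U_m$. Put $a_i:=(L-1)2^{-i}$, $b_j:=2^{-j}$ and $H_{ij}:=H(a_i,b_j)$. Partition $Q$ into the boxes $B_{ij}:=(a_i/2,a_i]\times(b_j/2,b_j]$, $i,j\ge0$.

We claim that every answer is $-1$, and that each query deletes exactly one box, namely a remaining box with the largest $H_{ij}$. Suppose that this holds for the first $m$ queries. Then all elicited constraints are upper bounds. If $u\in\U_m$ and $u(r)>r$, the interpolant of $u$ at $0,r,1$ lies below $u$ and so belongs to $\U_m$. It has the form $u^*+T_{a,b}$, with the apex of the tent at $r$. By compactness of $\U_m$, it follows that $D_m=\max_{Q_m}H>0$ and that $r:=r_{m+1}$ is the apex of a maximizing tent. As $H$ is strictly increasing in both variables, this tent corresponds to the corner $(a_i,b_j)$ of a remaining box with the largest $H_{ij}$.

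Now $p_{m+1}=r+H_{ij}/2>u^*(r)$, so the answer is $-1$. Since $H_{ij}=a_ir=b_j(1-r)$, the new constraint $T_{a,b}(r)\le H_{ij}/2$ fails exactly when $a>a_i/2$ and $b>b_j/2$. It thus excludes the boxes $B_{i'j'}$ with $i'\le i$ and $j'\le j$. All of these other than $B_{ij}$ have $H_{i'j'}>H_{ij}$, and so were deleted earlier. This proves the claim.

The sequence $D_0,D_1,\dots$ therefore lists the numbers $H_{ij}=(2^i/(L-1)+2^j)^{-1}$ in non-increasing order, which gives the formula.

\medskip
\underline{Part (v).} Put $h:=1/(16m)$ and $I:=(1/L-h,1/L+h)\subseteq(0,1)$. In either scheme, the densities of the randomly drawn outcomes of one query, including the midpoint in RRUS, sum to at most $4$. With probability at least $1-8mh=1/2$, no outcome of the first $m$ queries lies in $I$. In that event, replacing $u^*$ on $I$ by its chord gives a member of $\U_m$. Its value at $1/L$ is $1-Lh/2$, so $R_m\ge L/(32m)$. \hfill$\Box$

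\subsection{Proof of Corollary~\ref{cor:sharp}}

\underline{Part (i).} Put $x:=m/(64\ell)$. Then $e^{x/2}\ge4\ell$ by hypothesis, and $e^{x/2}\ge x^2/8$. Hence $2e^{-x}\le4/(\ell x^2)=2^{14}\ell/m^2$, and Theorem~\ref{thm:upper}(ii) gives the upper bound. Since $m\ge\ell$, Theorem~\ref{thm:lower}(i) gives the lower bound.

\underline{Part (ii).} The upper bound is Theorem~\ref{thm:upper}(ii). In Theorem~\ref{thm:lower}(iv), count only the pairs for which both summands are at most $1/(2\epsilon)$. Using $(L-1)/\epsilon\ge L$ and $L^2\ge1+L$, we obtain
\[
\sup_{u^*}M(\epsilon)\ge\Big\lfloor\log_2\frac{L-1}{\epsilon}\Big\rfloor\Big\lfloor\log_2\frac1\epsilon\Big\rfloor\ge\frac14\,\ell\ln\frac1\epsilon .
\]
Put $q:=\sqrt{\ell/\epsilon}$. If $q\le4\ell$, this bound is already at least a constant multiple of $q$. Otherwise $q>4$, and we take $m:=\lfloor q/4\rfloor\ge q/8$. Then $2m(4m+\ell)\le q^2$, so Theorem~\ref{thm:lower}(i) gives a $u^*$ with $R_{m-1}\ge\epsilon$. For this $u^*$ we have $M(\epsilon)\ge q/8$. \hfill$\Box$

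\section{Extensions}\label{sec:ext}

Lemmas~\ref{lem:potential} and~\ref{lem:count} hold for arbitrary nested ambiguity sets. We now use them to relax the Lipschitz condition, the absence of errors, and concavity, one at a time.

\subsection{Utility functions without a Lipschitz bound}

MUS takes $L$ as an input, and $\U_{cv}$ excludes the power utilities $y^\alpha$ with $0<\alpha<1$. Letting $L$ tend to infinity does not help: by Theorem~\ref{thm:lower}(iv), the number of queries then diverges even for a risk-neutral DM. Instead, we keep the queries slightly away from $0$.

Let $\U_\infty$ be the set of all continuous, non-decreasing, concave functions on $[0,1]$ with $u(0)=0$ and $u(1)=1$. These functions are absolutely continuous, and $0\le u'(y)\le1/y$ a.e. \emph{Truncated MUS} starts from $\U_0:=\U_\infty$ and chooses
\[
r_{m+1}\in\operatorname*{arg\,max}_{y\in[\tau_{m+1},1]}f_m(y),\qquad\text{where }\ \tau_m:=e^{-\sqrt m},
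\]
with $p_{m+1}$ as in~\eqref{eq:mus}. The maximum exists because $f_m$ is Lipschitz on $[\tau_{m+1},1]$.

\begin{theorem}\label{thm:free}
Let $u^*\in\U_\infty$, and let the queries of truncated MUS be answered without error.
\begin{itemize}
\item[(i)] $R_m\to0$ as $m\to\infty$.
\item[(ii)] If $u^*(y)\le Ky^\alpha$ on $[0,1]$ for some $K\ge1$ and $\alpha\in(0,1]$, then
\[
\limsup_{m\to\infty}m^2R_m\le C\,\frac{2+\ln K}{\alpha}
\]
with an absolute constant $C$.
\end{itemize}
\end{theorem}

The scheme uses neither $K$ nor $\alpha$. Taking $\alpha=1$ and $K=L\ge2$ shows that it attains the asymptotic order $\log L/m^2$ without knowing $L$.

\begin{proof}
For $y\le\tau_{k+1}$, monotonicity gives $f_k(y)\le\fu_k(\tau_{k+1})\le u^*(\tau_{k+1})+f_k(\tau_{k+1})$. Hence $f_k(r_{k+1})\ge D_k-u^*(\tau_{k+1})$, and
\[
2\delta_k\ge D_{2n}-u^*(\tau_n)\qquad\text{for }n\le k<2n .
\]
If $\U_n$ has a slope band of area $A_n$ over $[\tau_{2n},1]$, Lemma~\ref{lem:potential} now yields
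\begin{equation}\label{eq:rec}
D_{2n}\le u^*(\tau_n)+\sqrt{8D_nA_n/n}.
\end{equation}

\underline{Part (i).} The band $[0,1/y]$ has area $A_n=\sqrt{2n}$. Both terms in~\eqref{eq:rec} then tend to $0$.

\underline{Part (ii).} We may assume that $D_n>0$ for all $n$. Extend all functions by $1$ on $(1,\infty)$ and put $\beta:=\alpha/(2+\ln K)$. Apply Lemma~\ref{lem:concave}(ii) with
\[
I=(0,\infty),\qquad v=u^*,\qquad t=2D_n,\qquad h(y)=\min\{y/2,\ cy^{1-\beta}\},
\]
where $c>0$ is chosen below. First, $\int_{\tau_{2n}}^1dy/h(y)\le2\sqrt{2n}+1/(c\beta)$. Second, $|y-z|<h(y)$ forces $y<2z$, so~\eqref{eq:Gamma} gives $\Gamma_h(z)\le2cz^{1-\beta}$. Third, $y^{-\beta}\le(K/u^*(y))^{\beta/\alpha}$, so
\[
\int z^{1-\beta}\mu_{u^*}(dz)=(1-\beta)\int_0^1y^{-\beta}(u^*)'(y)\,dy\le\int_0^1\Big(\frac Ks\Big)^{\beta/\alpha}ds=\frac{K^{\beta/\alpha}}{1-\beta/\alpha}\le2e .
\]
With $c:=\sqrt{D_n/(e\beta)}$, these estimates and~\eqref{eq:area} give $A_n\le8\sqrt{2n}\,D_n+8\sqrt{eD_n/\beta}$.

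Put $z_n:=n^2D_n$ and $B:=32(e/\beta)^{1/4}$. Multiplying~\eqref{eq:rec} by $4n^2$, we obtain
\[
z_{2n}\le4Kn^2e^{-\alpha\sqrt n}+32(2/n)^{1/4}z_n+Bz_n^{3/4}.
\]
Young's inequality gives $Bz_n^{3/4}\le\frac34z_n+\frac14B^4$. Thus $z_{2n}\le(\frac34+o(1))z_n+\frac14B^4+o(1)$, and so $\limsup_jz_{2^j}\le B^4$. For $2^j\le m<2^{j+1}$ we have $m^2D_m\le4z_{2^j}$. The assertion follows with $C=2^{22}e$.
\end{proof}

\subsection{Response errors}

We return to $u^*\in\U_{cv}$ and allow wrong answers. Fix $\epsilon,\rho\in(0,1)$ and $\gamma\in(0,1/2]$.

\begin{assumption}\label{ass:noise}
Conditionally on the past, a standard gamble $(r,p)$ with $|u^*(r)-p|>\epsilon/4$ is answered correctly with probability at least $1/2+\gamma$. All other answers are arbitrary.
\end{assumption}

We combine MUS with the usual majority vote. Put
\[
\bar M:=256\sqrt{\ell/\epsilon}+128\,\ell\ln(2/\epsilon),\qquad \nu:=\lceil\ln(\bar M/\rho)/(2\gamma^2)\rceil .
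\]
While $D_m\ge\epsilon$, present the gamble~\eqref{eq:mus} $\nu$ times and let $Z$ be a majority answer. Form $\U_{m+1}$ by adding the relaxed constraint $Z(u(r_{m+1})-p_{m+1})\ge-\epsilon/4$ to $\U_m$.

\begin{proposition}
This procedure asks at most $\nu\bar M$ questions and returns a non-empty set of diameter less than $\epsilon$. Under Assumption~\ref{ass:noise}, the set contains $u^*$ with probability at least $1-\rho$.
\end{proposition}

\begin{proof}
Each update retains a function attaining $\fu_m(r_{m+1})$ or $\fl_m(r_{m+1})$, so the sets stay non-empty. Keep them constant after termination. Whatever the answers are, $D_k\ge\epsilon$ implies $\delta_k\ge D_k/2-\epsilon/4\ge D_k/4$. By Proposition~\ref{prop:area} and~\eqref{eq:count2} with $\lambda=1/4$, there are at most $\bar M$ updates.

An update can exclude $u^*$ only if $|u^*(r_{m+1})-p_{m+1}|>\epsilon/4$ and at most half of the $\nu$ answers are correct. For such a gamble, the number of correct answers stochastically dominates a binomial variable with parameters $\nu$ and $1/2+\gamma$. By Hoeffding's inequality~\cite{Hoe}, the conditional probability of exclusion is at most $e^{-2\nu\gamma^2}\le\rho/\bar M$. A union bound completes the proof.
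\end{proof}

For fixed $L$, $\gamma$ and $\rho$, the cost is $O(\epsilon^{-1/2}\log(1/\epsilon))$ questions. This is of smaller order than the error-free bound that follows from~\eqref{eq:old}.

\subsection{General and S-shaped utility functions}

In~\cite[Section~6]{CLX}, MUS is adapted to two further classes. The class $\U_{IC}$ is defined like $\U_{cv}$, without concavity. The class $\U_S$ consists of the non-decreasing $L$-Lipschitz functions on $[-1,1]$ that fix $-1$, $0$ and $1$, are convex on $[-1,0]$, and are concave on $[0,1]$. In both cases, a query compares $u^*(r)$ with the midpoint of its range at a point $r$ of largest range. We assume error-free answers.

\begin{proposition}\leavevmode
\begin{itemize}
\item[(i)] On $\U_{IC}$, MUS satisfies $R_{m-1}\le8L/m$. Every deterministic scheme has $\sup_{u^*}R_{m-1}\ge(1-1/L)/m$.
\item[(ii)] On $\U_S$, MUS satisfies $M(\epsilon)\le128\sqrt{\ell/\epsilon}+64\,\ell\ln(2/\epsilon)$ for $\epsilon\in(0,1]$.
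\end{itemize}
\end{proposition}

\begin{proof}
\underline{Part (i).} The band $[0,L]$ has area $L$, so~\eqref{eq:count} gives $\widehat M(\epsilon)\le8L/\epsilon$. The upper bound follows from~\eqref{eq:invert}. For the lower bound, divide $[0,1]$ into $m$ equal intervals. On each interval $[x,x+1/m]$, choose either $y$ or $\min\{x+L(y-x),\ x+1/m\}$. This gives $2^m$ members of $\U_{IC}$ at mutual distance $(1-1/L)/m$. Two of them give the same first $m-1$ answers.

\underline{Part (ii).} As noted in~\cite{CLX}, the ambiguity set is a product of a set of functions on $[0,1]$ and a set on $[-1,0]$, and the map $u\mapsto-u(-\,\cdot)$ identifies the second initial factor with $\U_{cv}$. A query made when $D_k\ge\epsilon$ changes only one factor. It is a MUS query for that factor, whose diameter is $D_k$. Apply Theorem~\ref{thm:upper}(ii), whose proof allows any choice of maximizer, to each factor and add the two counts.
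\end{proof}

\section{Concluding remarks}\label{sec:end}

We have shown that MUS shrinks the ambiguity set of concave utility functions at rate $m^{-2}$, with logarithmic dependence on the Lipschitz modulus. Up to absolute constants, no questionnaire does asymptotically better, either in the worst case or for any single DM with $J>0$. RUS and RRUS are slower by a full power of $m$ in the worst case, which is consistent with the ranking in the numerical tests of~\cite{CLX}.

Several questions remain. We have not optimized the constants, and we do not know whether $m^2R_m$ converges under MUS for smooth $u^*$. For budgets of order $\ell\ln\ell$ or less, Corollary~\ref{cor:sharp}(ii) describes MUS but does not identify the best possible scheme. We also do not claim that majority voting is the best way to handle response errors. Finally, the argument for S-shaped functions relies on a known reference point, and it would be useful to remove this requirement.

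\end{document}
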